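# Unit Weights Suffice: A Short Proof of the Eigen-Design Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The Eigen-Design algorithm of Li and Miklau chooses which linear queries to measure in order to answer a workload under $(\epsilon,\delta)$-differential privacy. Its main guarantee is an approximation ratio of $(n\sigma_1/\mathrm{svdb}(W))^{1/4}$. We give a short, self-contained proof of this guarantee for workloads of any rank. The error of the algorithm is bounded by setting every weight to 1, and the error of an arbitrary competitor is bounded by expanding one square. The same lines yield a sharper ratio. A separate example shows that this crude choice of weights loses at most a factor of two in the worst case.

## 1. Introduction

Differential privacy [2] limits how much a released statistic can depend on one person's record, and the price of this protection is noise. The matrix mechanism [5] lowers that price for a *workload* of linear queries. It measures a second set of queries, the *strategy*, and reconstructs the workload by least squares. Its accuracy therefore depends on the choice of strategy.

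Li and Miklau [7] make this choice by optimally weighting the eigenvectors of $W^TW$, where $W$ is the workload matrix. Their main guarantee [7, Theorem 3] bounds the error of the result relative to the best possible strategy. The argument they outline has two ingredients. One is an auxiliary strategy, with weights derived from the spectrum, whose sensitivity and error must be estimated. The other is the singular value bound, a lower bound proved in separate work [6, 8]. Later authors gave other proofs of that bound [3, 4]. The shortest we know goes through trace-norm duality and a matrix Cauchy–Schwarz inequality.

Our proof rests on two observations.

- **The auxiliary strategy is unnecessary.** Giving every eigenvector weight 1 is feasible by orthonormality, and it already achieves the claimed ratio.
- **The lower bound needs no trace-norm theory.** If $W$ is scaled to have average singular value 1, the bound says that every strategy has cost at least $n$. This follows from $2\langle x,y\rangle\le |x|^2+|y|^2$.

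Sec. 2 gives the definitions and the algorithm. The entire proof is in Sec. 3.1, and the rest of Sec. 3 examines how sharp the ratio is. Sec. 4 compares the proof with earlier ones and credits its ingredients, and Sec. 5 concludes.

## 2. Background

Matrices are real and vectors are columns. We write $|x|$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm, and $A^+$ for the Moore–Penrose pseudo-inverse. Thus $A^+A$ and $AA^+$ are the orthogonal projections onto the row space and the column space of $A$.

### 2.1 Workloads and Eigen-Queries

A database is a vector $x$ of $n$ cell counts. A workload is a nonzero $m\times n$ matrix $W$, and its answer is $Wx$.

**Definition 1 (Eigen-queries).** Let $r=\mathrm{rank}(W)$, and write
$$W^TW=\sum_{i=1}^r\sigma_i\,q_iq_i^T$$
with $\sigma_1\ge\dots\ge\sigma_r>0$ and $q_1,\dots,q_r$ orthonormal. The $q_i$ are the *eigen-queries* of $W$. Put
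$$s_i=\sqrt{\sigma_i},\qquad \mathrm{svdb}(W)=\frac1n\Big(\sum_i s_i\Big)^2 .$$

Let $Q$ be the $r\times n$ matrix with rows $q_i^T$. The eigen-queries form an orthonormal basis of the row space of $W$, so $WQ^TQ=W$. Also $|Wq_i|^2=\sigma_i$.

### 2.2 Error of the Matrix Mechanism

A matrix $A$ is a *strategy* for $W$ if its row space contains that of $W$. This includes all strategies of full column rank. The *sensitivity* $\Delta_A$ is the largest Euclidean norm of a column of $A$. The matrix mechanism releases $Wx+WA^+z$, where $z$ has independent centered Gaussian entries of variance $2\Delta_A^2\ln(2/\delta)/\epsilon^2$.

**Definition 2 (Cost and error).** The *cost* of a strategy $A$ is
$$E(A)=\Delta_A^2\,\|WA^+\|_F^2 .$$
Its root mean square error is $\mathrm{Error}_A(W)=c\sqrt{E(A)}$, where $c$ depends only on $\epsilon$, $\delta$ and $m$. The infimum of the error over all strategies is $\mathrm{OptError}(W)$.

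The constant $c$ cancels in every ratio. Multiplying $A$ by a positive scalar does not change its cost.

### 2.3 The Eigen-Design Algorithm

> **Program 1 (Eigen-Design [7]).**
>
> 1. Compute the eigen-queries of $W$.
> 2. Choose $u_1,\dots,u_r>0$ to minimize $\sum_i\sigma_i/u_i$, subject to $\sum_i u_iQ_{ij}^2\le1$ for every cell $j$.
> 3. Put $\Lambda=\mathrm{diag}(\sqrt{u_1},\dots,\sqrt{u_r})$. Let $\mu_j$ be the norm of column $j$ of $\Lambda Q$, and let $\mu=\max_j\mu_j$.
> 4. Return $\hat A=\begin{bmatrix}\Lambda Q\\ D\end{bmatrix}$, where $D$ is diagonal with $D_{jj}=\sqrt{\mu^2-\mu_j^2}$.

In [7], Step 2 is written as a semidefinite program with objective $\sum_i\sigma_iv_i$ and constraints $\left[\begin{smallmatrix}u_i&1\\1&v_i\end{smallmatrix}\right]\succeq0$. These constraints say exactly that $u_i>0$ and $v_i\ge1/u_i$, so the two forms agree. We omit zero eigenvalues, following [7, Sec. 4.1]. Remark 1 covers the variant that keeps them.

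## 3. A Direct Analysis of Eigen-Design

We first prove the approximation ratio. We then sharpen it and show that its exponent cannot be lowered.

### 3.1 Approximation Rate

**Theorem 1 (Approximation ratio [7, Theorem 3]).** *For every workload $W$, the output $\hat A$ of Program 1 is a strategy for $W$, and*
$$\mathrm{Error}_{\hat A}(W)\le\rho\cdot\mathrm{OptError}(W),\qquad \rho=\Big(\frac{n\sigma_1}{\mathrm{svdb}(W)}\Big)^{1/4}.$$

*Proof.* Scaling $W$ does not change $\hat A$, $\rho$ or ratios of errors, so assume $\sum_i s_i=n$. Then $\mathrm{svdb}(W)=n$ and $\rho^2=s_1$. Let $A$ be any strategy, scaled so that $\Delta_A=1$. The theorem follows from the chain
$$E(\hat A)\ \overset{(a)}{\le}\ \sum_i\frac{\sigma_i}{u_i}\ \overset{(b)}{\le}\ \sum_i\sigma_i\ \overset{(c)}{\le}\ s_1n\ \overset{(d)}{\le}\ s_1E(A).\tag{1}$$

**(a)** The matrix $R=[\,WQ^T\Lambda^{-1}\ \ 0\,]$ satisfies $R\hat A=W$, so $\hat A$ is a strategy. Since $\Delta_{\hat A}=\mu\le1$ and $\hat A\hat A^+$ is an orthogonal projection,
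$$E(\hat A)\le\|R\hat A\hat A^+\|_F^2\le\|R\|_F^2=\sum_i\sigma_i/u_i .$$

**(b)** The rows of $Q$ are orthonormal, so its columns have norm at most 1. Hence $(1,\dots,1)$ is feasible in Step 2.

**(c)** Sum the inequalities $\sigma_i\le s_1s_i$.

**(d)** Each $q_i$ lies in the row space of $A$, so $q_i^TA^+Aq_i=1$. Therefore
$$0\le\sum_i\big|\,s_i(A^+)^Tq_i-Aq_i\,\big|^2=\|WA^+\|_F^2-2n+\sum_i|Aq_i|^2\le E(A)-n .$$
The equality uses $W^TW=\sum_i s_i^2q_iq_i^T$ and $\sum_i s_i=n$. The last step uses $\sum_i|Aq_i|^2\le\|A\|_F^2\le n$, which holds because $A$ has $n$ columns of norm at most 1. ∎

**Remark 1.** Optimality of $u$ is used only in (b). The theorem therefore holds for any feasible $u$ whose objective value is at most that of $(1,\dots,1)$, so Step 2 need not be solved exactly. The same is true if the eigenvectors of eigenvalue zero are kept as extra rows of $Q$, because (a) and (b) are unchanged.

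### 3.2 A Sharper Ratio

Skipping inequality (c) gives a better bound.

**Corollary 1.** *Theorem 1 holds with $\rho$ replaced by*
$$\rho_0=\Big(\frac{\mathrm{trace}(W^TW)}{\mathrm{svdb}(W)}\Big)^{1/2}.$$
*Moreover $\rho_0\le\rho$, with equality exactly when the nonzero eigenvalues of $W^TW$ are all equal.*

*Proof.* The quantity $\rho_0$ is invariant under scaling. When $\sum_i s_i=n$, we have $\rho_0^2=\sum_i\sigma_i/n$, and (a), (b) and (d) give $E(\hat A)\le\rho_0^2E(A)$. Inequality (c) says that $\rho_0^2\le\rho^2$. It is an equality exactly when $s_1=\dots=s_r$. ∎

**Example 1.** Let $W$ consist of the $n$ individual cell counts and their total. Then $W^TW$ has eigenvalues $n+1,1,\dots,1$, its trace is $2n$, and $n\le\sum_i s_i\le2n$. So $\rho=\Theta(n^{1/4})$, whereas $\rho_0\le\sqrt2$.

### 3.3 Tightness

One might expect that a cleverer choice of weights in (b) would lower the exponent in Theorem 1. The next result rules this out. It is not needed for the proof above.

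**Proposition 1 (Tightness).** *For every integer $b\ge2$ and every $\theta\in[\frac12,1)$, there is a workload with $\rho^2>b-1$ on which Program 1 has*
$$\mathrm{Error}_{\hat A}(W)\ge\frac{\theta^2}{2}\,\rho\cdot\mathrm{OptError}(W).$$

*Proof.* Partition $n=1+b(b-1)$ cells into the singleton $\{1\}$ followed by $b-1$ blocks of size $b$. Let $B$ be the $b\times n$ matrix whose rows are the indicators of these sets. Let $C=\mathrm{diag}(1,b^{-1/2},\dots,b^{-1/2})$, so that $CB$ has orthonormal rows. Choose a $b\times b$ orthogonal matrix $H$ whose first column has all entries $b^{-1/2}$, and choose $1=s_1>\dots>s_b\ge\theta$. Define
$$Q=HCB,\qquad W=\mathrm{diag}(s_1,\dots,s_b)\,Q,\qquad T=\sum_i s_i\in[\theta b,b].$$
The $s_i$ are distinct, so the eigen-queries are the rows of $Q$, up to signs that do not affect the cost. We have $\rho^2=n/T$, and hence $b-1<\rho^2\le b/\theta$.

The strategy $B$ has sensitivity 1. The projection argument in (a) gives
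$$E(B)\le\|\mathrm{diag}(s_1,\dots,s_b)HC\|_F^2\le\|C\|_F^2<2 .$$

In Step 2, the constraint for cell 1 reads $\sum_i u_i\le b$. By Cauchy–Schwarz, the unique minimizer under this constraint alone is $u_i=bs_i/T$. It satisfies $u_i\le1/\theta\le b$. Every other column of $Q$ has squared norm $1/b$, so this point meets the remaining constraints and is the solution of Step 2. Consequently $\Delta_{\hat A}=1$ and
$$\hat A^T\hat A=Q^T\Lambda^2Q+D^2\preceq(1/\theta+1)I\preceq(2/\theta)I .$$
Since $W=(W\hat A^+)\hat A$, it follows that
$$\theta^2b\le\|W\|_F^2\le(2/\theta)\,E(\hat A).$$
Thus $E(\hat A)/E(B)\ge\theta^3b/4\ge\theta^4\rho^2/4$. Taking square roots completes the proof. ∎

## 4. Related Work

Theorem 1 and Program 1 are due to Li and Miklau [7]. Their outline compares the output with a spectrally weighted strategy, which appears earlier in [5]. Written out, the argument takes squared weights proportional to $s_i$, which gives a strategy with Gram matrix proportional to $(W^TW)^{1/2}$. It bounds the diagonal of that square root by $s_1$, rescales the weights to make them feasible, evaluates the objective, and invokes the singular value bound. In our proof, the all-ones vector replaces this construction and its sensitivity estimate. The experimental section of [7] does note that the identity strategy lies in the algorithm's search space, but the fact is not used in the analysis.

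Inequality (d) is the singular value bound, also due to Li and Miklau [6, 8]. They pass to an optimal strategy whose columns have equal norm, and then minimize separately over its eigenvalues and eigenvectors. Henzinger, Upadhyay and Upadhyay [3] reprove the bound using a semidefinite characterization of the optimal cost. In our notation, their Lemma 1 states that
$$\mathrm{svdb}(W)\le\inf_AE(A)\le\|W\|_F^2 .$$
Both quantities in Corollary 1 thus occur in their work. The additional step here is that the output of Eigen-Design also obeys the upper bound, and that this already implies Theorem 1.

The shortest earlier route to (d) that we know applies the classical trace-norm inequality $\|RA\|_*\le\|R\|_F\|A\|_F$ [1]. Lebeda, Nikolov and Tang [4, Appendix A] take this route for a weighted form of the bound, using the dual characterization of the trace norm and then Cauchy–Schwarz. The square in (d) is a direct verification, for the one factorization we need, of the additive form
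$$2\|RA\|_*\le\|R\|_F^2+\|A\|_F^2 ,$$
familiar from the work of Srebro, Rennie and Jaakkola [9]. We claim no novelty for that inequality.

The simplest complete proof we can assemble from earlier work therefore combines the weighted strategy of [7] with the trace-norm argument. That proof is not long, and the saving is in its ingredients. Chain (1) uses no spectral weights, matrix square root or duality, and it proves a stronger statement. The weighted strategy remains useful for other purposes. For example, it certifies exact optimality when $(W^TW)^{1/2}$ has constant diagonal, which unit weights do not do in general.

## 5. Conclusions and Future Work

The approximation ratio of Eigen-Design follows from the feasibility of unit weights and the nonnegativity of one sum of squares. The guarantee therefore holds for any selection method that is never worse than the identity strategy. By Proposition 1, the optimized weights cannot improve it by more than a constant factor in terms of $\rho$ alone.

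The much smaller ratios measured in [7] must therefore be explained by finer properties of the workload. A natural next step is to characterize the workloads on which the optimized weights stay within a constant factor of optimal.
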